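\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Wbar}{{\overline{W}}}
\newcommand{\E}{{\rm E}}
\newcommand{\bF}{{\bf F}}
\newcommand{\ii}{{\rm i}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1}:}

\begin{document}

\title{\textbf{The least possible bias of tests for change points}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the power of a change point test must fall below its level when the observations are independent with unknown continuous distributions. Erlemann, Lockhart and Yao showed that an average of two-sample Cram\'er-von~Mises statistics has limiting power above its level against contiguous single changes. We determine how much of this property can hold in finite samples. A test which is unbiased against $m$ change points is shown to have power equal to its level against $m-1$. If the limiting power against a single local change differs from the level by a function with a zero of order $r$, then the bias against two change points is at least of order $n^{-r/2}$; this rate is attained for every even $r\ge2$. The obstruction is an interior segment of length one. When $p_n$ such segments are allowed, with $1\le p_n=o(n)$, tests asymptotically equivalent to the average test can have bias at most $b_n$ if and only if $nb_n/p_n\to\infty$. When none is allowed, there is an equivalent randomized rank test which is exactly unbiased, at every sample size and for any number of change points, although the average test itself can have power zero. The constructions are existence results and are not tuned for practical use.
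\end{abstract}

\newpage

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent with continuous distribution functions $F_1,\ldots,F_n$, and write $\bF=(F_1,\ldots,F_n)$. An index $c$ is a change point if $F_c\ne F_{c+1}$, and the null hypothesis says that there are none. Let $\hat F_c$, $\hat G_c$ and $\hat H_n$ be the empirical distribution functions of the first $c$ observations, of the last $n-c$, and of all $n$. \citet{ELY} recommend the statistic
$$
\Wbar_n=\frac1{n-1}\sum_{c=1}^{n-1}W_n(c),\qquad
W_n(c)=\frac{c(n-c)}{n}\int(\hat F_c-\hat G_c)^2\,d\hat H_n .
$$
They show that its null limit is
$$
\Wbar_\infty=\sum_{j,k\ge1}\lambda_{jk}Z_{jk}^2,\qquad \lambda_{jk}=\frac{1}{j(j+1)\pi^2k^2},
$$
with $Z_{jk}$ iid standard normal. Fix $0<\alpha<1$ and let $w_\alpha$ be the upper $\alpha$ point of this law. We call $\varphi_n^W=1(\Wbar_n>w_\alpha)$ the \emph{average test}.

One of their main arguments for this test is that its limiting power exceeds $\alpha$ against contiguous alternatives with one change point. They also report simulations with two change points. It is natural to ask for more: power at least $\alpha$ at the actual sample size, for changes of any size and kind, and for several changes. We find how far one can go in this direction.

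A test is a measurable function $\varphi$ of the data with values in $[0,1]$, so randomization is permitted. Its power is $\beta(\bF)=\E_\bF\varphi$, and it has level $\alpha$ if $\beta\le\alpha$ throughout the null hypothesis. The \emph{bias} of a level $\alpha$ test on a class $\mathcal C$ is
$$
b(\varphi,\mathcal C)=\alpha-\inf_{\bF\in\mathcal C}\beta(\bF),
$$
and the test is unbiased on $\mathcal C$ if this is $0$. We say that observation $i$ is \emph{isolated} if $2\le i\le n-1$ and $F_i$ differs from both $F_{i-1}$ and $F_{i+1}$. Let $\iota(\bF)$ count the isolated observations. Our classes are
$$
\mathcal C_m=\{\bF:\text{at most $m$ change points}\},\qquad
\mathcal I_p=\{\bF:\iota(\bF)\le p\}.
$$
They include the null hypothesis. For $m\ge1$ and $p\ge0$ this does not affect the infimum, because every null law is a total variation limit of laws with one change. Notice that $\mathcal C_1\subset\mathcal I_0$ and $\mathcal C_2\subset\mathcal I_1$, and that $\mathcal I_0$ contains sequences with about $n/2$ change points.

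We write $P_0$ and $\E_0$ for iid Uniform$[0,1]$ data. Tests $\varphi_n$ are \emph{equivalent to the average test} if $\E_0|\varphi_n-\varphi_n^W|\to0$. Rank tests with this property have the same limiting power as the average test against every contiguous sequence of alternatives.

There are three main findings.

\begin{itemize}
\item Exact unbiasedness is not available for two change points. A test which is unbiased on $\mathcal C_2$ cannot detect any single change. If a test has limiting power against a local single change, its bias on $\mathcal C_2$ is at least a negative power of $n$, and we find the best exponent.

\item For $1\le p_n=o(n)$, the bias on $\mathcal I_{p_n}$ of tests equivalent to the average test must be of larger order than $p_n/n$. Every larger order can be achieved.

\item Isolated observations are the only obstruction. There is a randomized rank test, equivalent to the average test, which is exactly unbiased on all of $\mathcal I_0$.
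\end{itemize}

The closest earlier work is that of \citet{lehmann}, who gave strictly unbiased and consistent nonparametric tests for two or more samples. There the division into samples is known. His two-sample construction counts successes in disjoint quadruples; the success probability is quadratic in the difference between the two distribution functions, so the test has no limiting power at distance $n^{-1/2}$. \citet{sugiura} found that the two-sided Wilcoxon test can be biased, and \citet{JK} construct rank tests which are unbiased against location and scale classes. For certain one parameter exponential families \citet{CS} give tests of homogeneity which are unbiased against all alternatives; Theorem~\ref{thm:exact} shows that there is no nontrivial nonparametric counterpart. In the change point literature, finite sample guarantees for distribution-free tests concern the level \citep[e.g.,][]{cui}, and power is studied through limits or detection boundaries \citep{DVW,VFLR}. Segments of length at least two appear in \citet{HNX}, who use them to estimate a noise variance without bias; see also \citet{MS}. We do not know of earlier lower bounds for the bias of change point tests.

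Section~\ref{sec:exact} gives the exact impossibility result and Section~\ref{sec:contiguous} its quantitative form. Section~\ref{sec:least} finds the least bias of tests equivalent to the average test and outlines the construction which achieves it. Section~\ref{sec:Wbar} gives an example for $\Wbar_n$ itself, and Section~\ref{sec:discussion} contains some discussion. The proofs are in the Appendix.

\section{Finite sample theory}\label{sec:exact}

Our first result applies to every test and every sample size.

\begin{theorem}\label{thm:exact}
Let $m\ge1$. If a level $\alpha$ test is unbiased on $\mathcal C_m$, then $\beta(\bF)=\alpha$ for every $\bF\in\mathcal C_{m-1}$.
\end{theorem}

Thus a test whose power exceeds $\alpha$ at even one single change alternative has power below $\alpha$ at some alternative with at most two changes. The reason is that power is an affine function of the law of any one observation. A spare change point lets us alter one observation next to an existing change, and in this way we can move that change, one position at a time, out of the sequence.

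\section{Bias and power: contiguous alternatives}\label{sec:contiguous}

Theorem~\ref{thm:exact} leaves open the possibility that the bias is exponentially small. It is not, for a test with limiting power against local changes.

Let $\psi$ be a bounded function on $[0,1]$ with $\int\psi=0$ and $\int\psi^2=1$. Let $\bF_{c,\theta}$ be the sequence in which the first $c$ observations have density $1+\theta\psi$ and the others are uniform. Suppose that $c_n/n\to u\in(0,1)$, and for tests $\varphi_n$ with power functions $\beta_n$ put
\begin{equation}\label{eq:gamma}
\gamma(h)=\lim_{n\to\infty}\beta_n(\bF_{c_n,h/\sqrt n})-\alpha .
\end{equation}
The proof below shows that every sequence of tests has a subsequence along which this limit exists for all real $h$, and that $\gamma$ is then an entire function.

\begin{theorem}\label{thm:order}
\begin{enumerate}
\item Suppose that the $\varphi_n$ have level $\alpha$, that the limit~(\ref{eq:gamma}) exists for all $h$, and that $\gamma$ has a zero of order exactly $r$ at $h=0$. Then
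$$
\liminf_{n\to\infty}\,n^{r/2}\,b(\varphi_n,\mathcal C_2)>0 .
$$
\item For every even $r\ge2$ there are randomized rank tests of level $\alpha$ with $b(\varphi_n,\mathcal C_2)=O(n^{-r/2})$ for which $\gamma$ has a zero of order exactly $r$ whenever $\int t\psi(t)\,dt\ne0$.
\end{enumerate}
\end{theorem}

Odd orders need no separate treatment, since $\gamma$ then takes negative values and the bias does not tend to $0$. The theorem describes a trade: the bias can be made of smaller order only by flattening the limiting power curve at the null. If the bias on $\mathcal C_2$ is smaller than every power of $1/n$, then $\gamma\equiv0$.

\section{Tests equivalent to the average test}\label{sec:least}

We now require the whole limiting power function of the average test and allow many isolated observations.

\begin{theorem}\label{thm:lower}
Let $1\le p_n=o(n)$. If level $\alpha$ tests $\varphi_n$ are equivalent to the average test, then
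$$
\frac{n}{p_n}\,b(\varphi_n,\mathcal I_{p_n})\to\infty .
$$
\end{theorem}

The alternatives in the proof pair a block of $p_n$ observations with a small shift, in the opposite direction, of the first $un$ observations. This lowers the variance of the partial sums. The resulting loss of power is at least of order $(p_n/n)\log(1/u)$, where the logarithm comes from the weight $1/\{s(1-s)\}$ which $\Wbar_n$ gives to a split at $c=ns$.

The next theorem shows that this bound cannot be improved.

\begin{theorem}\label{thm:upper}
Let $\omega_n$ be any positive sequence tending to $\infty$. There are randomized rank tests $\varphi_n$, equivalent to the average test and with null rejection probability exactly $\alpha$, such that:
\begin{enumerate}
\item For every $n$ and every $\bF$,
$$
\beta_n(\bF)\ge\alpha-\omega_n\,\frac{\iota(\bF)}{n}.
$$
In particular $\varphi_n$ is unbiased on $\mathcal I_0$.
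\item If $n\ge8$ and $\bF\in\mathcal I_0$, then $\beta_n(\bF)>\alpha$ unless $F_2=\cdots=F_{n-1}$.
\item Fix $\eta>0$ and continuous $F\ne G$. Then $\beta_n(\bF)\to1$ uniformly over those $\bF\in\mathcal I_0$ which contain a run of at least $\eta n$ consecutive $F$'s and a run of at least $\eta n$ consecutive $G$'s.
\end{enumerate}
\end{theorem}

Take $\omega_n=nb_n/p_n$. The two theorems then say that, for $b_n>0$ and $1\le p_n=o(n)$, level $\alpha$ tests equivalent to the average test can have $b(\varphi_n,\mathcal I_{p_n})\le b_n$ \emph{if and only if} $nb_n/p_n\to\infty$. The exception in part 2 is also forced: every level $\alpha$ test which is unbiased on $\mathcal I_0$ has power $\alpha$ when $F_2=\cdots=F_{n-1}$. We check this after the proof of Theorem~\ref{thm:exact}.

\subsection{Outline of the construction}

We write the data row by row into an array with a few long rows, and accept the null hypothesis only if two tests both accept.

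The first test carries the limiting power. It ranks the data within columns, as in \citet{friedman}, and converts the ranks into vectors which are exactly normal under the null, in the spirit of \citet{BD}. It then imitates the acceptance region of $\Wbar_n$, with the exponentials in a Fourier integral replaced by products $\prod(1+\ii x_g)$. These products are familiar from \citet{mcleish}; for us their merit is that their means factor exactly. The power of this test can fall below its level, but only by a bounded multiple of an average squared distance between the $F_i$.

The second test makes up the shortfall. It uses Lehmann's kernel, which needs two independent draws from each of two distributions. We do not know which neighbour of $X_i$ has the law $F_i$. However, if $i$ is not isolated then
\begin{equation}\label{eq:replicate}
F_i\otimes F_i=F_{i-1}\otimes F_i+F_i\otimes F_{i+1}-F_{i-1}\otimes F_{i+1},
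\end{equation}
because two of the terms on the right cancel. This is a distributional form of the combination of lags one and two used by \citet{HNX}. It gives statistics with nonnegative means however many changes there are.

\section{Behaviour of $\Wbar_n$ under many changes}\label{sec:Wbar}

The modification in Theorem~\ref{thm:upper} is needed, because on $\mathcal I_0$ the power of the average test can be as low as possible.

\begin{proposition}\label{prop:zero}
There is a constant $C$ such that for every $n\ge3$ some alternative $\bF\in\mathcal I_0$ makes $\Wbar_n\le C(\log n)^3/n$ with probability $1$. For all large $n$ the average test has power $0$ at this alternative.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The limiting unbiasedness found by \citet{ELY} can be made exact, for all their single change alternatives and for any number of changes with no isolated observation, without loss of contiguous power. One isolated observation makes this impossible. Limit experiments do not show the distinction, since two equivalent sequences of tests can have worst case powers $\alpha$ and $0$ on $\mathcal I_0$.

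The results have some limits. The test in Theorem~\ref{thm:upper} is randomized, its constants are very large, and we give no rate for its equivalence to the average test; for that reason we report no simulations. Equivalence and consistency do not compare the two tests at alternatives which are neither contiguous nor fixed. We have not determined the bias of $\Wbar_n$ on $\mathcal C_1$. A version of Theorem~\ref{thm:upper} which is useful at moderate sample sizes would be of interest.

\section*{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm:exact}}.

We use induction on the sum of the change points of $\bF\in\mathcal C_{m-1}$. If there are none, then $\beta(\bF)=\alpha$ by the level and unbiasedness conditions. Otherwise let $c$ be the first change point, and put $F=F_c$, $G=F_{c+1}$ and $G_t=(1-t)G+tF$ for $0<t<1$. Form a new sequence by replacing $G$ by $G_t$ throughout the segment which begins at $c+1$, and replacing the single entry $F_c$ by a continuous $H$. Call its power $\beta_t(H)$.

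The only possible new change point is $c-1$. The sequence is therefore in $\mathcal C_m$, and $\beta_t(H)\ge\alpha$. When $H=G_t$ the index $c$ is not a change point, so the induction hypothesis gives $\beta_t(G_t)=\alpha$. Since $\beta_t$ is affine,
$$
\alpha=(1-t)\beta_t(G)+t\beta_t(F),
$$
which forces $\beta_t(F)=\alpha$. As $t\to0$ the joint law with $H=F$ tends in total variation to that given by $\bF$. Hence $\beta(\bF)=\alpha$, and the theorem is proved.

The remark after Theorem~\ref{thm:upper} is proved in the same way. Suppose $F_2=\cdots=F_{n-1}=G$ and put $G_t=(1-t)G+t(F_1+F_n)/2$. Expand the first and last factors of the null law $G_t^{\otimes n}$. This writes $\alpha$ as a convex combination of powers at members of $\mathcal I_0$, with positive weight on $(F_1,G_t,\ldots,G_t,F_n)$. That power is therefore $\alpha$, and we let $t\to0$.

\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:order}}.

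Write $b=b(\varphi_n,\mathcal C_2)$, $x_c(\theta)=\beta_n(\bF_{c,\theta})-\alpha$ and $\theta_0=1/\|\psi\|_\infty\le1$.

\step{1} If $|\theta|\le\theta_0/n$ then $|x_c(\theta)|\le2b$ for all $c$.

The uniform density is the mixture
$$
\frac{\theta_0}{\theta_0+|\theta|}(1+\theta\psi)+\frac{|\theta|}{\theta_0+|\theta|}\{1-\theta_0\,{\rm sgn}(\theta)\psi\}.
$$
Use this for observation $c+1$ of $\bF_{c,\theta}$. The first component gives $\bF_{c+1,\theta}$ and the second gives a member of $\mathcal C_2$. Thus
$$
x_{c+1}(\theta)+b\le(1+|\theta|/\theta_0)\{x_c(\theta)+b\}.
$$
Since $x_0\le0$ we get $0\le x_c(\theta)+b\le b(1+1/n)^n\le3b$.

\step{2} Part 1 holds.

Let $s_j$ be the elementary symmetric polynomial of degree $j$ in $\psi(X_1),\ldots,\psi(X_{c_n})$. Then
$$
x_{c_n}(h/\sqrt n)=\sum_{j\ge0}a_{nj}h^j,\qquad a_{nj}=n^{-j/2}\E_0\{(\varphi_n-\alpha)s_j\}.
$$
Since $\E_0s_j^2=\binom{c_n}{j}$ we have $|a_{nj}|\le1/\sqrt{j!}$. Along a subsequence all the coefficients converge, and the sums converge to an entire function. Under the hypothesis of part 1 that function is $\gamma$, so along the full sequence $a_{nr}\to\gamma^{(r)}(0)/r!\ne0$. By Step 1, uniformly in $|y|\le\theta_0$,
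$$
\Big|\sum_{j\le r}a_{nj}n^{-j/2}y^j\Big|\le2b+O(n^{-(r+1)/2}).
$$
All norms on polynomials of degree at most $r$ are equivalent. Hence $|a_{nr}|\le C(n^{r/2}b+n^{-1/2})$, with $C$ depending only on $r$ and $\psi$, and part 1 follows.

\step{3} Part 2 holds.

For $1\le i\le r\lfloor n/(2r)\rfloor$ let $\xi_i={\rm sgn}(X_i-X_{n+1-i})$. These signs are independent; call their means $\mu_i$. With $\ii=\sqrt{-1}$ and $\kappa=\min(\alpha,1-\alpha)/2$ put
$$
T_l={\rm Im}\prod_{i\equiv l\ ({\rm mod}\ r)}(1+\ii\xi_i/\sqrt n),\qquad
\varphi_n=\alpha+\kappa\prod_{l=1}^rT_l .
$$
We have $|\prod T_l|\le(1+1/n)^{n/4}<2$, so $\varphi_n$ is a test. By independence,
$$
\beta_n=\alpha+\kappa\rho\prod_{l=1}^r\sin\Theta_l,\qquad
\Theta_l=\sum_{i\equiv l}\arctan(\mu_i/\sqrt n),
$$
where $\rho=\prod_i(1+\mu_i^2/n)^{1/2}<2$. Under the null this equals $\alpha$.

On $\mathcal C_2$ the sequence $\mu_i$ changes value at most twice, so any two of the $\Theta_l$ differ by at most $4/\sqrt n$. Since $r$ is even, the product of the sines can be negative only if two of them have opposite signs. All of them are then at most $4/\sqrt n$ in absolute value. Thus the bias is at most $2\kappa(4/\sqrt n)^r$.

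Under $\bF_{c_n,h/\sqrt n}$ we have $\mu_i=2hn^{-1/2}\int t\psi(t)\,dt$ for $i\le\min(c_n,n-c_n)$, and $\mu_i=0$ otherwise. Therefore
$$
\gamma(h)=\kappa\sin^r\Big\{\frac{2h\min(u,1-u)}{r}\int_0^1t\psi(t)\,dt\Big\},
$$
which completes the proof.

\bigskip

\noindent\textbf{Null limit theory}.

The next two proofs need the limit theorem of \citet{ELY} in a joint form. Let $\ell_1,\ell_2,\ldots$ be the nonconstant orthonormal Legendre polynomials on $[0,1]$, and let $v_k(t)=\sqrt2\cos(\pi kt)$ for $k\ge1$. Put
$$
\mathbb Z_n(s,t)=\frac1{\sqrt n}\sum_{i\le ns}\{1(X_i\le t)-t\},\qquad
Z_{n,jk}=\frac1{\sqrt n}\sum_{i=1}^n\ell_j(i/n)v_k(X_i).
$$
Let $\mathbb G$ be Gaussian white noise on $[0,1]^2$. Define $Z_{jk}=\mathbb G(\ell_j\otimes v_k)$, and let $\mathbb Z(s,t)$ be the continuous version of $\mathbb G\{1_{[0,s]}\otimes(1_{[0,t]}-t)\}$. Under $P_0$, for each $J$,
\begin{equation}\label{eq:joint}
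\big(\mathbb Z_n,(Z_{n,jk})_{j,k\le J},\Wbar_n\big)\rightsquigarrow
\Big(\mathbb Z,(Z_{jk})_{j,k\le J},\Wbar_\infty=\sum\lambda_{jk}Z_{jk}^2\Big).
\end{equation}

To see this, recall that $\mathbb Z_n\rightsquigarrow\mathbb Z$ in $\ell_\infty([0,1]^2)$ \citep[Section~2.12]{VW}. Put $\mathbb B_n(s,t)=\mathbb Z_n(s,t)-s\mathbb Z_n(1,t)$, and define $\mathbb B$ likewise. Integration by parts gives $Z_{n,jk}=\iint\ell_j'v_k'\mathbb B_n$ and $Z_{jk}=\iint\ell_j'v_k'\mathbb B$. At $s=c/n$ we have $W_n(c)=\int\mathbb B_n^2(s,t)\,d\hat H_n(t)/\{s(1-s)\}$. By asymptotic equicontinuity and the Glivenko-Cantelli theorem, the terms with $\eta\le c/n\le1-\eta$ contribute to $\Wbar_n$ the amount
$$
\int_\eta^{1-\eta}\int_0^1\frac{\mathbb B_n^2(s,t)}{s(1-s)}\,dt\,ds+o_P(1).
$$
The remaining terms contribute $O(\eta)$ in mean, because $\E_0W_n(c)=1/6+1/(6n)$ \citep{anderson62}. The same bound holds for the omitted part of the limiting integral. So $\Wbar_n$ converges, jointly with $\mathbb Z_n$, to $\iint\mathbb B^2/\{s(1-s)\}$. Each of the families $\sqrt{s(1-s)}\,\ell_j'(s)/\sqrt{j(j+1)}$ and $v_k'/(\pi k)$ is an orthonormal basis of $L_2[0,1]$, and Parseval's identity gives~(\ref{eq:joint}).

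The first of these bases also gives, for $f\in L_2[0,1]$,
\begin{equation}\label{eq:norm}
\|f\|_*^2\equiv\sum_j\frac{\langle f,\ell_j\rangle^2}{j(j+1)}
=\int_0^1\Big(\int_0^sf-s\int_0^1f\Big)^2\frac{ds}{s(1-s)} .
\end{equation}

Finally, $\Wbar_\infty$ has a density which is bounded, and is bounded away from $0$ on compact subsets of $(0,\infty)$. Indeed, $\lambda_{11}Z_{11}^2+\lambda_{12}Z_{12}^2$ has such a density. The rest of the sum is independent of it, nonnegative, and less than any given positive number with positive probability.

\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}.

Write $p=p_n$ and $b=b(\varphi_n,\mathcal I_p)$. Let $\psi$ equal $1$ on $[0,1/2]$ and $-1$ on $(1/2,1]$. Under $P_0$ the variables $\sigma_i=\psi(X_i)$ are independent fair signs. Fix $0<u\le1/4$, and put $c=\lfloor un\rfloor$ and $\nu=\lfloor c/p\rfloor$; note that $\nu\to\infty$. Divide the $\nu p$ indices which follow $c+2$ into $\nu$ consecutive blocks $B$ of length $p$. Put
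$$
S=\sum_{i\le c}\sigma_i,\qquad T_B=\sum_{i\in B}\sigma_i,\qquad S'=\sum_BT_B .
$$

\step{1} For large $n$ and each block $B$,
\begin{equation}\label{eq:mixture}
b\ge\E_0\Big[\varphi_n\Big\{1-\prod_{i\le c}(1-T_B\sigma_i/c)\Big\}\Big].
\end{equation}

For $s\in\{-1,1\}^B$ consider the following alternative. Observation $i\in B$ has density $1+s_i\psi$, the first $c$ observations have density $1-c^{-1}(\sum_Bs_i)\psi$, and the others are uniform. Only members of $B$ can be isolated, so the power is at least $\alpha-b$. Now $\prod_B(1+s_i\sigma_i)$ equals $2^p$ if $s_i=\sigma_i$ throughout $B$ and is $0$ otherwise. The likelihood ratio with respect to $P_0$, averaged over $s$, is therefore the product in~(\ref{eq:mixture}). Since $\E_0\varphi_n\le\alpha$ the claim follows.

\step{2} We have
\begin{equation}\label{eq:expand}
b\ge\frac{\E_0(\varphi_nSS')}{\nu c}-\frac{p\,\E_0\{\varphi_n(S^2-c)\}}{2c^2}-o(p/n).
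\end{equation}

Expand the product in~(\ref{eq:mixture}) as
$$
1-\frac{T_BS}{c}+\frac{T_B^2(S^2-c)}{2c^2}+R_B .
$$
With $x=T_B^2/c$, orthogonality gives
$$
\E_0(R_B^2\mid T_B)=\sum_{j\ge3}\binom cj(T_B/c)^{2j}\le x^3e^x .
$$
Since $P_0(|T_B|>y\sqrt p)\le2e^{-y^2/2}$ and $p/c\to0$, we get $\E_0|R_B|=O\{(p/c)^{3/2}\}$. Now average over the blocks. The variable $\nu^{-1}\sum_BT_B^2$ has mean $p$ and variance at most $2p^2/\nu$, while $\E_0(S^2-c)^2\le2c^2$. By the Cauchy-Schwarz inequality, replacing this variable by $p$ costs at most $p/(c\sqrt\nu)$. Both errors are $o(p/n)$.

\step{3} Let $f=1_{[0,u]}$ and $\tilde f=1_{(u,2u]}$. There is a symmetric bilinear form $\Gamma$, with
\begin{equation}\label{eq:comparable}
C^{-1}\|g\|_*^2\le\Gamma(g,g)\le C\|g\|_*^2\qquad(g\in L_2[0,1])
\end{equation}
for a constant $C$ depending only on $\alpha$, such that
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\frac{nb}{p}\ge\frac{\Gamma(f,\tilde f)-\Gamma(f,f)/2}{u^2}.
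\end{equation}

Put $Y_g=\mathbb G(g\otimes\psi)$, $\varphi_\infty=1(\Wbar_\infty>w_\alpha)$ and
$$
\Gamma(g,\tilde g)=\E\{\varphi_\infty(Y_gY_{\tilde g}-\langle g,\tilde g\rangle)\}.
$$
The variables $SS'/n$ and $(S^2-c)/n$ are bounded in $L_2$. By equivalence we may therefore replace $\varphi_n$ by $\varphi_n^W$ in~(\ref{eq:expand}). By~(\ref{eq:joint}), $(S/\sqrt n,S'/\sqrt n,\Wbar_n)$ converges in law to $(Y_f,Y_{\tilde f},\Wbar_\infty)$. This gives~(\ref{eq:liminf}).

The variable $Y_g$ is the sum of $\sum\langle g,\ell_j\rangle\langle\psi,v_k\rangle Z_{jk}$ and a normal variable independent of all the $Z_{jk}$. Also $\varphi_\infty$ is even in each $Z_{jk}$. Hence
$$
\Gamma(g,g)=\sum_{j,k}\kappa_{jk}\langle g,\ell_j\rangle^2\langle\psi,v_k\rangle^2,\qquad
\kappa_{jk}=\E\{\varphi_\infty(Z_{jk}^2-1)\}.
$$
Multiplying the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. So, with $Q$ an independent $\chi_2^2$ variable,
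$$
\kappa_{jk}=P(w_\alpha-\lambda_{jk}Q<\Wbar_\infty\le w_\alpha).
$$
The bounds on the density of $\Wbar_\infty$ show that $\kappa_{jk}/\lambda_{jk}$ lies between two positive constants. Since $\sum_k\langle\psi,v_k\rangle^2/(\pi k)^2$ is positive and finite, (\ref{eq:comparable}) follows.

\step{4} The right side of~(\ref{eq:liminf}) tends to $\infty$ as $u\to0$.

From~(\ref{eq:norm}),
$$
\|f\|_*^2\ge u^2\int_u^1\frac{1-s}{s}\,ds\ge u^2\{\log(1/u)-1\},\qquad
\|f-\tilde f\|_*^2\le\int_0^{2u}\frac{s\,ds}{1-s}\le4u^2 .
$$
By~(\ref{eq:comparable}) and the Cauchy-Schwarz inequality for $\Gamma$, we have $\Gamma(f,\tilde f)\ge\frac34\Gamma(f,f)$ for small $u$. The right side of~(\ref{eq:liminf}) is then at least $\{\log(1/u)-1\}/(4C)$. The left side does not depend on $u$, so the theorem is proved.

\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:upper}}.

For continuous $F$ and $G$ put
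$$
\Delta(F,G)=\int(F-G)^2\,dG=\int(F-G)^2\,dF .
$$
The two integrals agree because $\int(F-G)^2\,d(F-G)=0$. We have $\Delta(F,G)>0$ when $F\ne G$ \citep{lehmann}. All auxiliary randomizations below are made independently.

\step{1} For $2\le i$ and $i+3\le i'\le n-1$ there is a rank statistic $H_{ii'}$, depending only on the observations within distance $1$ of $i$ or $i'$, such that $|H_{ii'}|\le1$ and
$$
\E_\bF H_{ii'}=\Delta(F_i,F_{i'})/3\qquad\text{if neither $i$ nor $i'$ is isolated.}
$$

Let $h(x,x';y,y')$ equal $2/3$ if both $x$'s are below both $y$'s or both are above them, and $-1/3$ otherwise. For independent $x,x'\sim F$ and $y,y'\sim G$ its mean is
$$
2\int\{F^2(1-G)+(1-F)^2G\}\,dG-\frac13=2\Delta(F,G),
$$
as in \citet{lehmann}. Give the pairs $(i-1,i)$, $(i,i+1)$ and $(i-1,i+1)$ the signs $+,+,-$, and do the same at $i'$. Let $6H_{ii'}$ be the sum of the nine values of $h$ obtained from one pair at $i$ and one at $i'$, each multiplied by the product of the two signs. Now apply~(\ref{eq:replicate}) at $i$ and at $i'$.

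\step{2} Take $q$ independent observations with continuous laws $G_1,\ldots,G_q$, and put $D^2=\max_{a,a'}\Delta(G_a,G_{a'})$. Each of their $q!$ orderings has probability within $4qD$ of $1/q!$.

Replace the laws by $G_1$ one at a time. Given the other observations, the ordering is either impossible or requires observation $a$ to lie between its two prescribed neighbours; one of these may be $\pm\infty$. The replacement therefore changes the probability by at most two terms of the form
$$
\int|G_a-G_1|\,dG_{a'}\le\int|G_a-G_{a'}|\,dG_{a'}+\int|G_{a'}-G_1|\,dG_{a'}\le2D .
$$

\medskip

In Steps 3 to 9 we fix $0<\varepsilon<\alpha$ and build a test for all large $n$. It has parameters $J$, $\delta$, $q$ and $L$, which do not depend on $n$.

\step{3} There are a $J$ and a bounded ellipsoid $K\subset\mathbb R^d$, with $d=J^2$, which is centred at $0$, has standard normal measure $1-\alpha+\varepsilon$, and satisfies
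\begin{equation}\label{eq:K}
\limsup_{n\to\infty}P_0\{1_K(Z_n)\ne1-\varphi_n^W\}\le2\varepsilon,\qquad Z_n=(Z_{n,jk})_{j,k\le J}.
\end{equation}

Take $K=\{z:\sum_{j,k\le J}\lambda_{jk}z_{jk}^2\le w\}$, with $w$ chosen to give the stated measure. By~(\ref{eq:joint}) the probability in~(\ref{eq:K}) has a limit. As $J\to\infty$ this limit tends to $P(w_\alpha<\Wbar_\infty\le w_{\alpha-\varepsilon})=\varepsilon$.

\step{4} We arrange the data in an array.

Put $M=\lfloor n/(qL)\rfloor-2$ and $N=L(M+2)$. Place observation $(a-1)N+g$ in row $a$ and column $g$, for $a\le q$ and $g\le N$. Fewer than $qL$ observations are left over. Divide the columns into $L$ strata of $M+2$ consecutive columns. A column is \emph{inner} if it is neither first nor last in its stratum. Let $D_g^2$ be the largest value of $\Delta$ between two of the laws in column $g$, and put
$$
V=\frac1{LM}\sum_{g\ {\rm inner}}D_g^2 .
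$$
Independently in each stratum, choose uniformly one inner column and one pair of distinct rows. Call these choices the \emph{design}. Each chosen column and its two neighbours are reserved for Step 8. The other inner columns are \emph{free}. At most $5L$ columns are not free. In Steps 6 and 7 all sums and products over $g$ run over the free columns.

\step{5} We convert the ranks in a column into a vector $\zeta\in\mathbb R^d$ which is standard normal under the null.

Write $\ell=(\ell_j)_{j\le J}$, $v=(v_k)_{k\le J}$ and $\bar\ell(a)=q\int_{(a-1)/q}^{a/q}\ell$. For iid uniform $U_1,\ldots,U_q$ with rank vector $R$ put
$$
\xi^*=\frac1{\sqrt q}\sum_a\bar\ell(a)\otimes v(U_a),\qquad
\xi(R)=\frac1{\sqrt q}\sum_a\bar\ell(a)\otimes v\Big(\frac{R_a}{q+1}\Big).
$$
As $q\to\infty$, the vector $\xi^*$ converges to $N(0,I)$ in law and in second moments, and hence in quadratic Wasserstein distance.

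Next, $\E|\xi(R)-\xi^*|^2=O(1/q)$, by the argument of \citet{hajek}. The differences $y_a=v_k\{R_a/(q+1)\}-v_k(U_a)$ are exchangeable, $\sum_a\bar\ell_j(a)=0$, and $q^{-1}\sum_a\bar\ell_j(a)^2\le1$. So each coordinate has mean square at most $\E y_1^2-\E y_1y_2\le2\E y_1^2$. This is $O(1/q)$ because $v_k$ is Lipschitz.

We can therefore choose a joint law for $(R,\zeta)$, with $R$ uniform and $\zeta\sim N(0,I)$, such that drawing $\zeta$ from its conditional law given $R$ yields
\begin{equation}\label{eq:coupling}
\E|\zeta-\xi^*|^2\to0\qquad(q\to\infty).
\end{equation}
Apply this conditional law to the ranks within each free column $g$, obtaining $\zeta_g$.

Under $\bF$ the density $\varrho_g$ of $\zeta_g$ with respect to $N(0,I)$ is, at each point, an average of the numbers $q!\,P_\bF(R=\pi)$ over permutations $\pi$. By Step 2,
$$
0\le\varrho_g\le q!,\qquad|\varrho_g-1|\le4q\,q!\,D_g .
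$$
Write $\zeta_g=\epsilon_gz_g$, where $\epsilon_g$ is the sign of the first coordinate of $\zeta_g$. Given the design and all the $z_g$, the signs are independent with means
$$
m_g=\frac{\varrho_g(z_g)-\varrho_g(-z_g)}{\varrho_g(z_g)+\varrho_g(-z_g)} .
$$
If $\|\varrho_g-1\|_\infty\le1/2$ the denominator is at least $1$; in any case $|m_g|\le1$. Therefore
\begin{equation}\label{eq:mg}
|m_g|\le8q\,q!\,D_g,\qquad\E_\bF|z_g|^2\le q!\,d .
\end{equation}

\step{6} There is an acceptance probability $A_1\in[0,1]$, computed from the free columns, such that for every $\bF$
\begin{equation}\label{eq:A1}
\E_\bF(A_1\mid{\rm design})\le a_1+C_1V .
\end{equation}
Here $a_1$ is a constant, equal to the left side under the null, and $a_1\ge a_*>0$. The constants $a_*$ and $C_1$ depend only on $K$, $\delta$ and $q$.

We use two inequalities for real $x_g$:
\begin{align}
\Big|\prod(1+\ii x_g)-e^{\ii\sum x_g+\sum x_g^2/2}\Big|&\le e^{\sum x_g^2/2}\sum|x_g|^3,\label{eq:p1}\\
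\Big|\prod(1+\ii x_g)-e^{\ii\sum x_g}\Big|&\le e^{\sum x_g^2/2}\sum x_g^2 .\label{eq:p2}
\end{align}
For the first, write $1+\ii x=(1+x^2)^{1/2}e^{\ii\arctan x}$. Then use $0\le x^2-\log(1+x^2)\le|x|^3$, $|x-\arctan x|\le|x|^3/3$, and $|e^{-z}-1|\le|z|$ for ${\rm Re}\,z\ge0$. For the second, exchange the factors one at a time, using $|1+\ii x-e^{\ii x}|\le x^2/2$.

Let $\hat K(t)=(2\pi)^{-d}\int_Ke^{-\ii t^\top x}\,dx$, which is real, even and bounded. For positive definite $\Sigma$ and $Z\sim N(0,I)$ put
$$
\Psi_\Sigma(x)=P(x+\Sigma^{1/2}Z\in K)=\int\hat K(t)e^{-t^\top\Sigma t/2}e^{\ii t^\top x}\,dt .
$$
Write $\Psi$ for the case $\Sigma=(1+2\delta)I$, where $\delta>0$. The theorem of \citet{anderson55} says that the centred normal measure of a symmetric convex set is not increased by translating the set. Thus $\Psi(x)\le\Psi(0)$ for all $x$.

Put $S=N^{-1/2}\sum\zeta_g$ and $\hat\Sigma=N^{-1}\sum\zeta_g\zeta_g^\top$. Let $\mathcal G$ be the event that $\hat\Sigma\preceq(1+\delta)I$ and $\sum|\zeta_g|^3\le N^{5/4}$. It depends only on the design and the $z_g$. On $\mathcal G$ define the real number
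$$
T=\int\hat K(t)e^{-(1+2\delta)|t|^2/2}\prod_g\Big(1+\frac{\ii\,t^\top\zeta_g}{\sqrt N}\Big)\,dt ,
$$
and off $\mathcal G$ put $T=\Psi(0)$. By~(\ref{eq:p1}), on $\mathcal G$,
\begin{equation}\label{eq:T}
\big|T-\Psi_{(1+2\delta)I-\hat\Sigma}(S)\big|\le\eta_N\equiv N^{-1/4}\int|\hat K(t)|\,|t|^3e^{-\delta|t|^2/2}\,dt .
\end{equation}
So $A_1=(T+\eta_N)/(1+2\eta_N)$ always lies in $[0,1]$.

Condition on the design and the $z_g$. On $\mathcal G$ the conditional mean of $T$ is found by replacing each $\zeta_g$ in the product by $m_gz_g$. Under the null every $m_g$ is $0$, and this mean is exactly $\Psi(0)$. In general, (\ref{eq:p2}) and $|m_g|\le1$ bound it above by
$$
\Psi\Big(N^{-1/2}\sum m_gz_g\Big)+\frac1N\sum m_g^2|z_g|^2\int|\hat K(t)|\,|t|^2e^{-\delta|t|^2/2}\,dt .
$$
The first term is at most $\Psi(0)$. Average over the $z_g$ and use~(\ref{eq:mg}) and $N\ge LM$. This gives~(\ref{eq:A1}), with $a_1=\{\Psi(0)+\eta_N\}/(1+2\eta_N)$ and $a_*=\min\{\Psi(0),1/2\}$.

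\step{7} We can choose $\delta$ and $q\ge1/\varepsilon$ so that, for every fixed $L$,
\begin{equation}\label{eq:A1null}
\limsup_{n\to\infty}\E_0|A_1-1_K(Z_n)|\le\varepsilon/4 .
\end{equation}

Under $P_0$ the $\zeta_g$ are iid $N(0,I)$. So $\hat\Sigma\to I$ in probability and $P_0(\mathcal G)\to1$. By~(\ref{eq:T}), $A_1-\Psi_{2\delta I}(S)\to0$ in probability.

Let $\xi_g^*$ be the vector $\xi^*$ computed from column $g$. The differences $\zeta_g-\xi_g^*$ are iid with mean $0$, so
$$
\E_0\Big|S-N^{-1/2}\sum\xi_g^*\Big|^2\le\E|\zeta-\xi^*|^2 .
$$
Both $N^{-1/2}\sum\xi_g^*$ and $Z_n$ are linear in the independent centred vectors $v(X_i)$. Compare their coefficients, using that $\ell$ is Lipschitz, that $qN/n\to1$, and that only boundedly many observations are outside the free columns. The mean square of their difference is at most $C_J/q^2+o(1)$, where $C_J$ depends only on $J$. With~(\ref{eq:coupling}) this shows that $\limsup_n\E_0|S-Z_n|^2$ has a bound, free of $L$, which tends to $0$ as $q\to\infty$.

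For any $y>0$, with $Z\sim N(0,I)$ independent of everything else,
$$
\E_0|\Psi_{2\delta I}(S)-1_K(Z_n)|\le P_0\{{\rm dist}(Z_n,\partial K)\le y\}+y^{-2}\E_0|S+\sqrt{2\delta}Z-Z_n|^2 .
$$
Since $Z_n\rightsquigarrow N(0,I)$, we get~(\ref{eq:A1null}) by taking first $y$ small, and then $\delta$ small and $q$ large.

\step{8} We can choose $L$, and an acceptance indicator $A_2$ computed from the reserved columns, so that the null mean $a_2$ of $A_2$ is at least $1-\varepsilon/4$ and, for every $\bF$,
\begin{equation}\label{eq:A2}
\E_\bF A_2\le a_2\exp\{-(C_1/a_*+1/\varepsilon)V\}+\iota(\bF)/M .
\end{equation}

In stratum $l$ the design selects two indices $i<i'$ in one inner column. Draw a sign $Y_l$ with conditional mean $H_{ii'}$. The signs $Y_1,\ldots,Y_L$ are independent, because the strata are disjoint and their designs are independent. Let $\mu_l=\E_\bF Y_l$, and let $\bar\mu_l\in[0,1]$ be the average of $\Delta(F_i,F_{i'})/3$ over the design. A given index is selected with probability at most $1/M$. So Step 1 and the definition of $V$ give
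\begin{equation}\label{eq:mu}
\sum_l|\mu_l-\bar\mu_l|\le\frac{2\iota(\bF)}{M},\qquad\sum_l\bar\mu_l\ge\frac{LV}{3q^2}.
\end{equation}

Fix $z$ with $\Phi(z)>1-\varepsilon/4$, where $\Phi$ is the standard normal distribution function, and put $r=\lfloor(L-z\sqrt L)/2\rfloor$. Let $A_2$ indicate that at least $r$ of the signs are $-1$. Then $a_2\to\Phi(z)$ as $L\to\infty$.

Changing the means from $\mu_l$ to $\bar\mu_l$ alters the mean of $A_2$ by at most $\iota(\bF)/M$, by~(\ref{eq:mu}). A sign with mean $\bar\mu_l$ can be produced by forcing it to be $1$ with probability $\bar\mu_l$ and otherwise tossing a fair coin. If $k$ signs are forced, the acceptance probability is $f(k)=P(\tau\le L-k)$, where $\tau$ is the number of fair tosses needed to obtain $r$ heads. The probabilities $P(\tau=t)=\binom{t-1}{r-1}2^{-t}$ form a log-concave sequence, and hence so do their partial sums. Therefore $f(k)\le a_2(1-\rho)^k$, where
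$$
\rho=1-\frac{f(1)}{f(0)}\ge P(\tau=L)=\frac rL\binom Lr2^{-L}.
$$
Averaging over the forced signs gives
$$
\E_\bF A_2\le a_2\prod_l(1-\rho\bar\mu_l)+\frac{\iota(\bF)}{M}\le a_2\exp\Big(-\frac{\rho LV}{3q^2}\Big)+\frac{\iota(\bF)}{M}.
$$
By the local de Moivre-Laplace theorem $\rho L\to\infty$ as $L\to\infty$. Since $C_1$, $a_*$ and $q$ do not depend on $L$, a large $L$ gives~(\ref{eq:A2}).

\step{9} For all large $n$ there is a rank test $\varphi_n^\varepsilon$, with null rejection probability $\alpha$, such that $\E_0|\varphi_n^\varepsilon-\varphi_n^W|\le6\varepsilon$ and, for every $\bF$,
\begin{equation}\label{eq:final}
1-\E_\bF\varphi_n^\varepsilon\le(1-\alpha)e^{-V/\varepsilon}+2qL\,\iota(\bF)/n .
\end{equation}

Given the design, $A_1$ and $A_2$ use disjoint sets of observations and so are independent. The null mean of $A_1A_2$ is thus $a_1a_2$. By~(\ref{eq:A1}), the conditional mean of $A_1$ is at most $\min(1,a_1e^{C_1V/a_*})$, whatever the design. With~(\ref{eq:A2}) this gives
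$$
\E_\bF(A_1A_2)\le a_1a_2e^{-V/\varepsilon}+\iota(\bF)/M .
$$
By Steps 7 and 8, $\limsup\E_0|A_1A_2-1_K(Z_n)|\le\varepsilon/2$. Hence $1-\alpha\le a_1a_2\le1-\alpha+2\varepsilon$ for large $n$. Put
$$
\varphi_n^\varepsilon=1-\frac{1-\alpha}{a_1a_2}\,\E(A_1A_2\mid X_1,\ldots,X_n).
$$
This takes values in $[0,1]$, depends only on the ranks, and has null mean $\alpha$. It satisfies~(\ref{eq:final}) once $M\ge n/(2qL)$. The rescaling changes $A_1A_2$ by at most $2\varepsilon$ in $L_1(P_0)$. So~(\ref{eq:K}) and Jensen's inequality give $\limsup\E_0|\varphi_n^\varepsilon-\varphi_n^W|\le5\varepsilon$.

\step{10} We complete the proof.

Let $\varepsilon_n\to0$ so slowly that, for all large $n$, Step 9 applies with $\varepsilon=\varepsilon_n$ and the corresponding parameters satisfy $qL\le\min(\omega_n/4,\sqrt n)$. Put $\varphi_n'=\varphi_n^{\varepsilon_n}$ for these $n$, and $\varphi_n'\equiv\alpha$ for the finitely many others. For $n\ge8$ let $\bar H$ be the average of all the statistics $H_{ii'}$ of Step 1, and put
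$$
\varphi_n=(1-t_n)\varphi_n'+t_n\{\alpha+\min(\alpha,1-\alpha)\bar H\},\qquad t_n=\frac{\min(1,\omega_n)}{2n}.
$$
For $n<8$ take $\varphi_n\equiv\alpha$. These are rank tests with null mean $\alpha$, and they are equivalent to the average test.

By~(\ref{eq:final}) the power of $\varphi_n'$ is at least $\alpha-\omega_n\iota(\bF)/(2n)$. If $\iota(\bF)=0$ then $\E_\bF\bar H\ge0$. If $\iota(\bF)\ge1$ the mixing costs at most $t_n\le\omega_n\iota(\bF)/(2n)$. This proves part 1.

For $n\ge8$ the graph on $\{2,\ldots,n-1\}$ which joins indices at distance at least $3$ is connected. So, on $\mathcal I_0$, we have $\E_\bF\bar H>0$ unless $F_2=\cdots=F_{n-1}$. This proves part 2.

Finally, $q\ge1/\varepsilon_n\to\infty$ and at most $\sqrt n$ observations lie outside the array. For large $n$, every run of length $\eta n$ therefore contains a whole row. In the setting of part 3 it follows that $V\ge\Delta(F,G)$, and~(\ref{eq:final}) gives
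$$
1-\beta_n(\bF)\le e^{-\Delta(F,G)/\varepsilon_n}+t_n\to0 .
$$
This finishes the proof of Theorem~\ref{thm:upper}.

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:zero}}.

Let $y_j$ be the fractional part of $j(\sqrt5-1)/2$. The number of $y_1,\ldots,y_m$ in any subinterval of $[0,1]$ differs from $m$ times its length by $O\{\log(m+1)\}$ \citep[Chapter~2, Theorem~3.4]{KN}. The same holds for any $m$ consecutive terms, since they are a rotation of the first $m$.

Let $F_i$ be uniform on $[y_j,y_j+1/n]$, where $j=\lceil i/2\rceil$. This is an alternative with no isolated observation. Among any $m\le n$ consecutive observations, the number which are at most $x$ differs from $m\min(x,1)$ by $O(\log n)$, uniformly in $x\ge0$ and with probability $1$. Hence, for constants $C'$ and $C''$,
$$
\sup_x|\hat F_c(x)-\hat G_c(x)|\le\frac{C'n\log n}{c(n-c)},\qquad
W_n(c)\le\frac{C''n(\log n)^2}{c(n-c)} .
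$$
Averaging over $c$ gives the stated bound, which is below $w_\alpha$ for large $n$.

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson55}
T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem[Anderson(1962)]{anderson62}
T.~W. Anderson. On the distribution of the two-sample Cram\'er-von Mises criterion. \emph{Ann. Math. Statist.}, 33:1148--1159, 1962.

\bibitem[Bell and Doksum(1965)]{BD}
C.~B. Bell and K.~A. Doksum. Some new distribution-free statistics. \emph{Ann. Math. Statist.}, 36:203--214, 1965.

\bibitem[Cohen and Sackrowitz(1987)]{CS}
A.~Cohen and H.~B. Sackrowitz. Unbiasedness of tests for homogeneity. \emph{Ann. Statist.}, 15:805--816, 1987.

\bibitem[Cui et~al.(2025)]{cui}
X.~Cui, H.~Geng, G.~Wang, Z.~Wang, and C.~Zou. ART: Distribution-free and model-agnostic changepoint detection with finite-sample guarantees. arXiv:2501.04475, 2025.

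\bibitem[Dehling et~al.(2024)]{DVW}
H.~Dehling, K.~Vuk, and M.~Wendler. Power of weighted test statistics for structural change in time series. \emph{Electron. J. Statist.}, 18:2208--2240, 2024.

\bibitem[Erlemann et~al.(2020)]{ELY}
R.~Erlemann, R.~Lockhart, and R.~Yao. Cram\'er-von Mises tests for change points. arXiv:2010.07072, 2020.

\bibitem[Friedman(1937)]{friedman}
M.~Friedman. The use of ranks to avoid the assumption of normality implicit in the analysis of variance. \emph{J. Amer. Statist. Assoc.}, 32:675--701, 1937.

\bibitem[H\'ajek(1961)]{hajek}
J.~H\'ajek. Some extensions of the Wald-Wolfowitz-Noether theorem. \emph{Ann. Math. Statist.}, 32:506--523, 1961.

\bibitem[Hao et~al.(2021)]{HNX}
N.~Hao, Y.~S. Niu, and H.~Xiao. Equivariant variance estimation for multiple change-point model. arXiv:2108.09431, 2021.

\bibitem[Jure\v{c}kov\'a and Kalina(2012)]{JK}
J.~Jure\v{c}kov\'a and J.~Kalina. Nonparametric multivariate rank tests and their unbiasedness. \emph{Bernoulli}, 18:229--251, 2012.

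\bibitem[Kuipers and Niederreiter(1974)]{KN}
L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, New York, 1974.

\bibitem[Lehmann(1951)]{lehmann}
E.~L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.}, 22:165--179, 1951.

\bibitem[McLeish(1974)]{mcleish}
D.~L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2:620--628, 1974.

\bibitem[M\"uller and Stadtm\"uller(1999)]{MS}
H.-G. M\"uller and U.~Stadtm\"uller. Discontinuous versus smooth regression. \emph{Ann. Statist.}, 27:299--337, 1999.

\bibitem[Sugiura(1965)]{sugiura}
N.~Sugiura. An example of the two-sided Wilcoxon test which is not unbiased. \emph{Ann. Inst. Statist. Math.}, 17:261--263, 1965.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, New York, 1996.

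\bibitem[Verzelen et~al.(2020)]{VFLR}
N.~Verzelen, M.~Fromont, M.~Lerasle, and P.~Reynaud-Bouret. Optimal change-point detection and localization. arXiv:2010.11470, 2020.

\end{thebibliography}

\end{document}
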